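# When Coset Codes Help and When No Code Does: Converses for Bivariate Interference on 3-User Classical-Quantum Channels with Low-Noise Direct Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset codes improve communication over three-user channels by shrinking the bivariate interference that two users cause at the third receiver. We ask how far arbitrary codes can shrink it. We assume that the two users are served at the capacities of their direct links, that uniform inputs attain these capacities, and that the noise on these links is below a threshold depending on the interference. For every bivariate interference, classical or quantum, we prove that no code shrinks it unless a nonconstant sum over a prime field can be read from it without error. If such a sum exists and the links are noisy, coset codes do shrink it. We determine the exact optimum for every Latin square when the links are erasure channels, and for sums of lattice or finite-field constellations that reveal no function of a single input. Coset constructions over abelian groups attain both optima. In the same regime we deduce exact boundary points for a class of 3-user classical-quantum broadcast channels, and the sum capacity of a many-to-one channel with arbitrary Latin square interference and erasure links.

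## I. Introduction

Since the work of Körner and Marton [2], it has been known that algebraic codes can outperform independent and identically distributed (IID) random codes in networks [3], [4], [5]. Gouiaa and Padakandla [1] established this for the 3-user classical-quantum broadcast channel (3-CQBC). There a receiver (Rx) suffers a bivariate function $g(x_2,x_3)$ of the other users' signals. If $g$ is addition in a finite field, cosets of one linear code confine the interference to a small set, and the Rx can decode and remove it.

Such results show that one ensemble of codes beats another. They leave open what the best code can do. If $g$ is a logical AND, a product in a non-abelian group, or a family of non-commuting states, is there some richer structure that aligns the interference? If $g$ is integer addition, is the loss incurred by embedding it in a finite field avoidable? Both questions call for converses that hold for all codes.

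We study these questions in the setting of the central example of [1]. Rxs 2 and 3 observe $x_2$ and $x_3$ through separate CQ links and are served at the capacities of those links, which uniform inputs attain. The *alignment gain* $\Delta$ is the largest amount per letter by which their codes can lower the entropy of the interference below its value for IID inputs. For quantum interference, entropy is replaced by Holevo information. When the links are sufficiently clean, in a sense that depends only on the interference, we prove the following.

1. Unless a nonconstant sum $\alpha_2(x_2)+\alpha_3(x_3)$ over a prime field can be read from the interference, $\Delta=0$. If such a sum can be read and the links are noisy, then $\Delta>0$ (Thm. 1).
2. For a Latin square and links with erasure probabilities $\varepsilon_2,\varepsilon_3$, we have $\Delta=\min(\varepsilon_2,\varepsilon_3)\log|A|$, where $A$ is the largest abelian quotient of the square. For sums of constellations that reveal no function of a single input, $\Delta$ is the smaller of the two codes' redundancies (Thm. 2).
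3. If no sum can be read from $g$, then IID codebooks with precoding give Rx 1 its largest possible rate on the 3-CQBC, whatever its own CQ channel is (Thm. 3). We obtain corresponding results for separate transmitters, including a sum capacity (Thm. 4).

These are equalities on a fixed range of noise levels. The range supplied by our proofs may be small, and we do not determine entire capacity regions.

There are two main difficulties. First, a code has exponentially small density. Estimates on its high-degree components must therefore decay exponentially with the degree, even when the interference has no symmetry. We obtain such an estimate from a combinatorial connectivity property. Second, these estimates concern $L^2$ norms, while achieving capacity controls only relative entropy. We bridge the two with an inequality that trades an $L^2$ noise bound for a relative entropy after random erasures.

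Earlier negative results are narrower in scope. The suboptimality results in [1], [5] concern particular unstructured inner bounds; see [7] for a continuation on quantum rate loss. Zamir [8] exhibited sum-product problems that resist structured codes and asked how far such obstructions extend. Heidari, Shirani and Pradhan [9] showed that optimal codes for one additive channel with feedback are nearly closed under addition. Cadambe and Jafar [10] raised the capacity problem for deterministic many-to-one channels. We know of no earlier result that decides, for a general interference function, whether any code can align it.

Several of our ideas have precedents. Krithivasan and Pradhan [4] used embeddings in abelian groups for achievability. Bhangale, Khot and Minzer [11] proved that, without an abelian embedding, three bounded functions can correlate only through their low-degree parts. Our Proposition 3 is a version with exponential decay for independent inputs and a quantum output, and it starts from their path trick. Proposition 2 is similar in spirit to the reduction to abelian refutations in [12]. Lemma 2 is a Shannon-entropy relative of Samorodnitsky's comparison of noise with erasures [13], and uses the link between hypercontractivity and entropy from [14]. For Latin squares we use Gowers' dimension argument [15] and the density-restoring partition of Göös, Pitassi and Watson [16].

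**Organization:** Sec. II states the problem and develops the passage from $L^2$ to entropy. Sec. III gives examples and the gain achieved by coset codes. The converse then proceeds in three steps. Step I (Sec. IV) treats interference with no readable sum, Step II (Sec. V) determines exact gains, and Step III (Sec. VI) derives the capacity results.

## II. Preliminaries and Problem Statement

### A. Notation and Problem Statement

Logarithms are natural, alphabets are finite, and Hilbert spaces are finite dimensional. We use the standard entropy inequalities and coding theorems of [23]. Maps on alphabets act on vectors letter by letter.

Users 2 and 3 have alphabets $\mathcal X=\mathcal X_2$ and $\mathcal Y=\mathcal X_3$, each with at least two letters. Their length-$n$ inputs are $X$ and $Y$, and $U_2,U_3$ denote independent uniform letters.

The *reference law* of a variable derived from $(X,Y)$ is its law when all input letters are independent and uniform. Densities, norms and inner products are taken with respect to reference laws. We write $D(V)$ for the relative entropy of $V$ from its reference law, and $D(V|W)=D(V)+I(V;W)$.

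Let $E\subseteq[n]$ contain each coordinate with probability $\theta$, independently of everything else. For a vector $V$ with IID reference law and a map $\phi$ on its alphabet, put
$$D_\theta(V;\phi)=\mathbb E_E\,D(\phi(V),V_E),\qquad D_\theta(V)=\mathbb E_E\,D(V_E).$$
Both quantities are nondecreasing in $\theta$.

**Definition 1.** Link $k\in\{2,3\}$ is a CQ channel $\beta_k$ from $\mathcal X_k$ to a system $B_k$. We always assume that the uniform input attains its capacity $C_k$. The link is *noisy* if no two of its states are orthogonal. For $0<\theta<1$, it is *$\theta$-clean* if some measurement turns it into a classical channel $W$ satisfying
$$D(PW\,\|\,u_SW)\ge\theta D(P\,\|\,u_S)$$
for every nonempty $S\subseteq\mathcal X_k$ and every law $P$ on $S$. Here $u_S$ is uniform on $S$. We write $e_k(\phi)=H(\phi(U_k)|B_k)$.

**Definition 2.** An *interference* is a family of states $\sigma=(\sigma_{xy})$ on a system $B$, with uniform average $\bar\sigma$. A function $g$ is identified with the family $|g(x,y)\rangle\langle g(x,y)|$, and then $Z=g(X,Y)$.

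Let $\alpha_2,\alpha_3$ map $\mathcal X,\mathcal Y$ into an abelian group. Their sum is *readable* if $\sigma_{xy}\sigma_{x'y'}=0$ whenever
$$\alpha_2(x)+\alpha_3(y)\ne\alpha_2(x')+\alpha_3(y').$$
The interference is *additive* if some nonconstant sum with values in a prime field is readable. A function $g$ is *connected* if $g(x,y)$ determines no nonconstant function of $x$ alone or of $y$ alone.

**Definition 3.** A sequence of pairs $(X,Y)$ with $n\to\infty$ is *admissible* if
$$I(X;Y)=o(n),\qquad I(X;B_2^n)=nC_2-o(n),\qquad I(Y;B_3^n)=nC_3-o(n).$$
Put $\omega=\mathbb E\bigotimes_t\sigma_{X_tY_t}$. The *alignment gain* $\Delta$ is the supremum of $\limsup\frac1nD(\omega\|\bar\sigma^{\otimes n})$ over admissible sequences.

We allow a small dependence between $X$ and $Y$ because a broadcast transmitter (Tx) can introduce it.

**Lemma 1.** (a) A link with erasure probability $\varepsilon$ is $(1-\varepsilon)$-clean. For fixed $\theta$ and alphabet size, every link whose letters can all be identified with sufficiently small error probability is $\theta$-clean.

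(b) If link 2 is $\theta$-clean and $(X,Y)$ is admissible, then $D_\theta(X;\phi)\le ne_2(\phi)+o(n)$ for every $\phi$. In particular $D_\theta(X)=o(n)$. The same holds for link 3.

*Proof.* See Appendix A. ∎

For clean links, Lemma 1 and $I(X;Y)=o(n)$ force the average law of $(X_t,Y_t)$ to approach the uniform law. Hence
$$I(X,Y;B^n)=nI(U_2,U_3;B)-D(\omega\|\bar\sigma^{\otimes n})+o(n).\tag{1}$$
This is the interpretation of $\Delta$ given in Sec. I.

### B. From $L^2$ Bounds to Relative Entropy via Erasures

Fix a single-letter reference law of full support. For $0<r<1$, let $N_r^\phi$ be the tensor product over coordinates of the Markov operator
$$u\mapsto ru+(1-r)\mathbb E[u\mid\phi].$$
It resamples each letter within its $\phi$-fibre with probability $1-r$. The map $\phi$ may vary with the coordinate. We write $N_r$ when $\phi$ is constant.

**Lemma 2.** There is $\theta<1$, depending only on $r$ and the reference law, such that for all $n$, $\phi$, $V$ and $u$,
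$$\mathbb E\log|N_r^\phi u(V)|^2\le\log\|u\|_2^2+D_\theta(V;\phi).$$

*Proof.* By hypercontractivity on finite probability spaces [17, Ch. 10], there is $\theta<1$ with $\|rw+(1-r)\mathbb Ew\|_{2/\theta}\le\|w\|_2$ under the reference law conditioned on any subset.

First let $(V,V')$ be a pair of letters in one fibre, with the conditioned reference law. Let $w$ be the square root of the density of $V'$, and put $\delta=D(P_{V'|V}\|N_r\,|\,P_V)$. Two applications of the Gibbs inequality $\mathbb E_P\log F\le\log\mathbb E_QF+D(P\|Q)$ give
$$D(V')=2\mathbb E\log w(V')\le2\mathbb E\log N_rw(V)+2\delta\le\theta D(V)+2\delta.\tag{2}$$

Now let $V,V'$ be vectors with $\phi(V)=\phi(V')$. Let $O_t$ reveal $\phi(V_t)$, and also $V_t$ if $t\in E$. Replace $O_1,\dots,O_n$ by $V'_1,\dots,V'_n$ one at a time. At step $t$, apply (2) conditionally on $(V'_{<t},O_{>t},\phi(V_t))$. By the chain rule and convexity, this step increases the relative entropy by at most
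$$2\,\mathbb E\,D\big(P_{V'_t|V,V'_{<t}}\,\big\|\,N_r^\phi(\cdot|V_t)\big).$$
Summing over $t$ yields
$$D(V')\le D_\theta(V;\phi)+2D(P_{V'|V}\|N_r^\phi\,|\,P_V).\tag{3}$$

We may assume that $N_r^\phi|u|(V)>0$ almost surely. Choose $P(v'|v)$ proportional to $N_r^\phi(v'|v)|u(v')|$. Then
$$\mathbb E\log N_r^\phi|u|(V)=\mathbb E\log|u(V')|-D(P_{V'|V}\|N_r^\phi\,|\,P_V).$$
Combine this with $2\mathbb E\log|u(V')|\le\log\|u\|_2^2+D(V')$ and (3). ∎

**Lemma 3.** Let $\theta$ be as in Lemma 2 and let $V$ have density $f$. There is $\tilde f\ge0$ with
$$\|N_r\tilde f\|_2=1,\qquad\mathbb E\log(f/\tilde f)(V)\le\tfrac12D_\theta(V).$$

*Proof.* Maximize $\mathbb E\log\tilde f(V)$ over the compact set of $\tilde f\ge0$ that vanish off the support of $f$ and satisfy $\|N_r\tilde f\|_2\le1$. The maximizer is positive on that support, and the constraint is tight. The Lagrange condition is $f/\tilde f=cN_r^2\tilde f$ on the support. Multiplying by $\tilde f$ and integrating gives $c=1$. Now apply Lemma 2 to $u=N_r\tilde f$. ∎

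## III. Role of Readable Sums in Aligning Interference

A readable sum lets the two users impose the same parity checks on their codes. The interference then satisfies those checks too. This is the mechanism of [1], [2], [4], and it gives the following lower bound.

**Proposition 1.** Let $\alpha_2+\alpha_3$ be a nonconstant readable sum with values in a finite abelian group $A$. Suppose that either

- $A$ is a vector space over a prime field, or
- both links are erasure channels and both $\alpha_k(U_k)$ are uniform on $A$.

Then
$$\Delta\ge\min\{e_k(\alpha_k):\alpha_k\text{ is nonconstant}\}.$$
This value is attained by independent reliable codebooks whose images under $\alpha_2,\alpha_3$ lie in cosets of one subgroup of $A^n$.

*Proof.* See Appendix B. ∎

**Example 1.** Let both links have a sufficiently small erasure probability $\varepsilon>0$. Theorems 1 and 2 below give these values.

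| Interference $g(x,y)$ | $\Delta$ |
|---|---|
| Addition in $\mathbb Z_6$ | $\varepsilon\log6$ |
| Product in the symmetric group $S_3$ | $\varepsilon\log2$ |
| Product in a finite group $G$ | $\varepsilon\log\lvert G/[G,G]\rvert$ |
| Integer sum of two bits | $\varepsilon\log2$ |
| AND, OR, or multiplication in a finite ring | $0$ |
| Latin square of prime order $q$ that is not a relabelling of $\mathbb Z_q$ | $0$ |

Each code has redundancy $\varepsilon\log|\mathcal X_k|$ per letter. In every row, the part that can be passed on to the interference is the part carried by an abelian sum.

## IV. Step I: Non-Additive Interference over Clean Links

**Theorem 1.** Let $\sigma$ be non-additive. There is $\theta_0<1$, depending only on $\sigma$, such that for every $n$ and every joint law of $(X,Y)$,
$$D(\omega\|\bar\sigma^{\otimes n})\le2D_{\theta_0}(X)+2D_{\theta_0}(Y)+4I(X;Y).\tag{4}$$
Consequently $\Delta=0$ whenever both links are $\theta_0$-clean. If instead $\sigma$ is additive and both links are noisy, then $\Delta>0$.

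*Proof.* The last assertion follows from Proposition 1, since a noisy link has $e_k(\alpha_k)>0$ for every nonconstant $\alpha_k$. The assertion $\Delta=0$ follows from (4) and Lemma 1. We prove (4) in three parts, working on the support of $\bar\sigma$.

**Connectivity:** Consider tuples $(x,y_1,\dots,y_j)\in\mathcal X\times\mathcal Y^j$. A *move* picks an index $i$ and replaces $(x,y_i)$ by any $(x',y_i')$ with $\sigma_{xy_i}\sigma_{x'y_i'}\ne0$. Non-additivity enters only through the next statement.

**Proposition 2.** If $\sigma$ is non-additive, there are $j$ and $y^*\in\mathcal Y^j$ such that moves lead from $(a,y^*)$ to $(a',y^*)$ for all $a,a'\in\mathcal X$.

*Proof.* See Appendix C. ∎

**Exponential decay:** Let $P_d$ project onto functions of degree $d$. These are spanned by tensor products that have mean-zero factors in exactly $d$ coordinates and constant factors elsewhere. Thus $N_r=\sum_dr^dP_d$.

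Let $\Pi$ be a projector commuting with $\bar\sigma^{\otimes n}$. Put
$$\mu=\operatorname{tr}(\Pi\bar\sigma^{\otimes n}),\qquad K(x,y)=\operatorname{tr}\Big(\Pi\bigotimes_t\sigma_{x_ty_t}\Big).$$
Regard $K$ as an integral operator from $L^2(\mathcal Y^n)$ to $L^2(\mathcal X^n)$.

**Proposition 3.** If $\sigma$ is non-additive, there is $r\in(0,1)$, depending only on $\sigma$, such that
$$\|P_dKP_{d'}\|\le\mu^{1/4}r^{d+d'}$$
for all $n,\Pi,d,d'$.

*Proof.* On $L^2(\mathcal X\times\mathcal Y)$, let $\Gamma$ have kernel
$$\Gamma(v,v')=\operatorname{tr}(\bar\sigma^{-1/2}\sigma_v\bar\sigma^{-1/2}\sigma_{v'}).$$
This is a symmetric, positive semidefinite Markov operator. It describes the outcomes of the square-root measurement. That measurement separates the communicating classes of $\Gamma$ without error, so states in different classes are orthogonal. Hence any function fixed by $\Gamma$ takes equal values on non-orthogonal inputs.

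For a real function $u$ on $(\mathcal X\times\mathcal Y)^n$, let $\sigma_u$ be the uniform average of $u(v)\bigotimes_t\sigma_{v_t}$. Write $\Sigma=\bar\sigma^{\otimes n}$. The Cauchy–Schwarz inequality for $\Sigma^{1/4}\Pi\Sigma^{1/4}$ and $\Sigma^{-1/4}\sigma_u\Sigma^{-1/4}$ gives
$$\langle u,K\rangle^2=(\operatorname{tr}\Pi\sigma_u)^2\le\mu\langle u,\Gamma^{\otimes n}u\rangle.\tag{5}$$
In particular $\|K\|\le\sqrt\mu$.

Suppose $s=\|P_dK\|>0$. Choose real unit singular vectors $f=P_df$ and $h=K^*f/s$. Since $0\le K\le1$ pointwise, $\|h\|_\infty\le1/s$.

Define a positive semidefinite operator $Q$ on $L^2(\mathcal X^n)$ by
$$\langle f_1,Qf_2\rangle=\langle f_1\otimes h,\Gamma^{\otimes n}(f_2\otimes h)\rangle.$$
By (5), $\langle f,Qf\rangle\ge s^2$. Take $j$ and $y^*$ from Proposition 2. On $L^2(\mathcal X\times\mathcal Y^j)$, let $\Gamma_i$ act as $\Gamma$ on $(x,y_i)$. Put $M=\Gamma_1\cdots\Gamma_j$ and $\Psi=f\otimes h^{\otimes j}$. Jensen's inequality and multiplication of kernels give
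$$s^{2j}\le\langle f,Q^jf\rangle=\langle\Psi,M^{\otimes n}\Psi\rangle\le\|M^{\otimes n}\Psi\|_2.\tag{6}$$

Each $\Gamma_i$ is a positive semidefinite contraction. So $\|M\psi\|_2=\|\psi\|_2$ only if every $\Gamma_i$ fixes $\psi$. Such a $\psi$ is invariant under moves, and therefore $\psi(\cdot,y^*)$ is constant.

Let $R$ be the orthogonal projector that subtracts the mean over $x$ and multiplies by the indicator of $y^*$. We have shown that $\ker(I-M^*M)\subseteq\ker R$. Hence $M^*M\le I-cR$ for some $c\in(0,1)$. This inequality between positive operators passes to tensor powers.

Fix the $\mathcal Y^j$-letters in all $n$ coordinates. Then $(I-cR)^{\otimes n}$ acts on $f$ as a positive operator, which multiplies mean-zero factors by $1-c$ wherever the letter is $y^*$. Bound $|h^{\otimes j}|^2$ by $s^{-2j}$ and average over the letters. This gives
$$\|M^{\otimes n}\Psi\|_2^2\le s^{-2j}\big(1-c|\mathcal Y|^{-j}\big)^d.$$
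Together with (6), it yields $s\le\lambda^d$ for $\lambda=(1-c|\mathcal Y|^{-j})^{1/(6j)}<1$.

Exchanging the users and enlarging $\lambda<1$ if necessary, we also have $\|KP_{d'}\|\le\lambda^{d'}$. Thus
$$\|P_dKP_{d'}\|\le\min(\sqrt\mu,\lambda^d,\lambda^{d'})\le\mu^{1/4}\lambda^{(d+d')/4}.$$
Take $r=\lambda^{1/4}$. ∎

**Entropy bound:** Choose $\theta_0$ from Lemma 2 for this $r$ and both alphabets. Let $f,h$ now denote the densities of $X,Y$, and take $\tilde f,\tilde h$ from Lemma 3. Then $\|P_d\tilde f\|_2\le r^{-d}$ and $\|P_d\tilde h\|_2\le r^{-d}$. Proposition 3 gives
$$\langle\tilde f,K\tilde h\rangle\le(n+1)^2\mu^{1/4}.\tag{7}$$

Pinching $\omega$ by the spectral projectors of $\bar\sigma^{\otimes n}$ lowers $D(\omega\|\bar\sigma^{\otimes n})$ by at most $O(\log n)$ [18]. Measure $B^n$ in a common eigenbasis of the pinched state and $\bar\sigma^{\otimes n}$. Let $L$ be the log-likelihood ratio of the outcome, rounded up to a nonnegative integer. It takes $O(n)$ values, and
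$$D(\omega\|\bar\sigma^{\otimes n})\le\mathbb EL+O(\log n).$$

The projector for $\{L=l\}$ commutes with $\bar\sigma^{\otimes n}$ and has $\mu\le e^{1-l}$. Call its kernel $K_l$. By Jensen's inequality and (7),
$$\tfrac14\mathbb EL-I(X;Y)-\mathbb E\log\frac{f(X)h(Y)}{\tilde f(X)\tilde h(Y)}\le\log\sum_le^{l/4}\langle\tilde f,K_l\tilde h\rangle\le O(\log n).$$
Lemma 3 now gives (4) with an extra term $O(\log n)$, whose constant depends only on $\sigma$. Every term of (4) is additive over independent blocks. Applying the bound to $m$ independent copies and letting $m\to\infty$ removes the extra term. This proves Theorem 1. ∎

**Remark 1.** Inequality (4) characterizes non-additivity. For additive $\sigma$ and any $\theta_0<1$, the codes of Proposition 1 for erasure probability $1-\theta_0$ violate it.

**Remark 2.** Some condition on the links is necessary. If $C_2+C_3<H(g(U_2,U_3))$, then $\Delta>0$ by counting codewords. At lower rates, coset codes can also help for functions such as OR [6].

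## V. Step II: Exact Gains for Latin Squares and Sums of Constellations

A *Latin square* of order $q$ is a function $g$ whose two input alphabets and output alphabet have size $q$, and which is bijective in each argument. Identify its output alphabet with $\mathcal X$ so that one of the permutations $\pi_y=g(\cdot,y)$ is the identity. Let $G$ be the transitive group that the $\pi_y$ generate.

The abelian group $G/[G,G]$ permutes the orbits of $[G,G]$ transitively, so its image $A$ acts regularly on them. Identify these orbits with $A$. Let $\alpha_2(x)$ be the orbit of $x$, and let $\alpha_3(y)$ be the image of $\pi_y$. Then
$$\alpha_2(g(x,y))=\alpha_2(x)+\alpha_3(y),$$
and both $\alpha_k(U_k)$ are uniform on $A$.

Any readable sum, viewed as a function of the output, is shifted by a constant under each element of $G$. It is therefore constant on the orbits of $[G,G]$. So $\alpha_2+\alpha_3$ is the finest readable sum, and the construction is symmetric in the two users. We call $A$ the *largest abelian quotient* of $g$.

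**Theorem 2.** In each of the following cases there is $\theta_0<1$, depending only on $g$, for which the conclusion holds whenever both links are $\theta_0$-clean.

(a) If $g$ is a Latin square, then $\Delta\le\min_ke_k(\alpha_k)$. Equality holds if $A$ is a vector space over a prime field. It also holds for every $A$ if both links are erasure channels, and then
$$\Delta=\min(\varepsilon_2,\varepsilon_3)\log|A|.$$

(b) If $g$ is connected, then $\Delta\le\min_k(\log|\mathcal X_k|-C_k)$. Equality holds if, in addition, $g(x,y)=x+y$ for subsets $\mathcal X,\mathcal Y$ of $\mathbb F_p^\ell$ or of $\mathbb Z^\ell$.

*Proof.* The lower bounds follow from Proposition 1. In (b), take $\alpha_k$ to be the inclusion, or reduction modulo a prime large enough to make it injective. It remains to prove the upper bounds. For (a), by Lemma 1 and symmetry it suffices to show that all $(X,Y)$ satisfy
$$D(Z)\le D_{\theta_0}(X;\alpha_2)+D_{\theta_0}(Y)+2I(X;Y).\tag{8}$$

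**Dense codes act as noise:** The group $G$ acts unitarily on complex functions on $\mathcal X$. Let $\mathcal V_0$ consist of the functions of $\alpha_2$, and let $\mathcal V_1$ be its orthogonal complement. The characters of $A$ form an eigenbasis of $\mathcal V_0$. Every irreducible component of $\mathcal V_1$ has dimension at least two, because one-dimensional components are fixed by $[G,G]$.

The random walk with steps $\pi_y^{-1}\pi_{y'}$, for independent uniform $y,y'$, converges to the uniform law on $G$. Choose $m$ so that its $m$-step law is everywhere at most $(6/5)/|G|$. Put
$$\kappa=(5/4)^{1/(4m)},\qquad r=(9/10)^{1/(4m)}.$$

Suppose that $Y$ is constant on a set $F$ of coordinates and satisfies
$$P(Y_S=y_S)\le(\kappa/q)^{|S|}\quad\text{for all }S\subseteq[n]\setminus F\text{ and all }y_S.\tag{9}$$
Define $Tw(x)=\mathbb Ew(\pi_Yx)$. Decompose the function space into orthogonal $T$-invariant blocks. A block has the full function space on $F$, the space $\mathcal V_1$ on each coordinate of a set $S$, and a fixed character on each remaining coordinate.

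On such a block, $T$ is a fixed unitary on $F$ tensored with $\sum_{y_S}b(y_S)\pi_{y_S}$, where $|b|\le(\kappa/q)^{|S|}$. Hence $(T^*T)^m$ acts as $\sum_{\gamma\in G^S}b'(\gamma)\gamma$, with
$$|b'|\le\big((6/5)\kappa^{2m}/|G|\big)^{|S|}.$$
All irreducible components of $\mathcal V_1^{\otimes S}$ have dimension at least $2^{|S|}$. Plancherel's identity on $G^S$ therefore shows that, on this block,
$$\|T\|^{4m}\le2^{-|S|}|G|^{|S|}\sum_\gamma|b'(\gamma)|^2\le(9/10)^{|S|}.$$

Let $\phi$ be the identity on $F$ and $\alpha_2$ elsewhere. Then $N_r^\phi$ acts on the block as $r^{|S|}$. So for every $w$ we can write $Tw=N_r^\phi u$ with $\|u\|_2\le\|w\|_2$. Take $w$ to be the square root of the density of $Z$. The Gibbs inequality and Lemma 2 give, for $\theta_0$ close enough to one,
$$\begin{aligned}D(Z)=2\mathbb E\log w(Z)&\le2\mathbb E\log Tw(X)+2I(X;Y)\\&\le D_{\theta_0}(X;\alpha_2)+(1-\theta_0)|F|\log q+2I(X;Y).\end{aligned}\tag{10}$$
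The last step also uses that revealing one more letter raises relative entropy by at most $\log q$.

**Partitioning an arbitrary code:** Partition the support of $Y$ greedily. If $\mathcal R$ is the part not yet removed, choose a maximal set $F$ for which some $y_F$ satisfies
$$P(Y_F=y_F\mid Y\in\mathcal R)\ge(\kappa/q)^{|F|}.$$
The empty set satisfies this condition, so a maximal set exists. Remove the words of $\mathcal R$ that agree with $y_F$, and repeat. By maximality, each part satisfies (9) under its conditional law.

Let $J$ be the index of the part containing $Y$, and let $F_J$ be its fixed set. We have $P(J=i)\ge(\kappa/q)^{|F_i|}P(J\ge i)$, and
$$\sum_iP(J=i)\log\frac1{P(J\ge i)}\le\int_0^1\log\frac1a\,da=1.$$
Thus $H(J)\le\mathbb E|F_J|\log(q/\kappa)+1$. Increase $\theta_0$ so that $2(1-\theta_0)\log q\le\log\kappa$. Then
$$D_{\theta_0}(Y)\ge\theta_0\,\mathbb E|F_J|\log q-H(J)\ge(1-\theta_0)\,\mathbb E|F_J|\log q-1.$$

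Average (10) over $J$, using $D(Z)\le D(Z|J)$. Conditioning raises $D_{\theta_0}(X;\alpha_2)$ by at most $I(X;J)$. Moreover $I(X;J)+I(X;Y|J)=I(X;Y)$. We obtain (8) with an extra constant $1$, which independent repetition removes as before.

**Connected functions:** We turn to (b). Since $g$ is connected, the conditional expectation from functions of $U_3$ to functions of $g(U_2,U_3)$ has norm less than one on mean-zero functions. Choose $r<1$ so that this norm is at most $r^2$. Choose $\theta_0$ from Lemma 2 for the reference laws of $X$, $Y$ and $Z$.

Let $h$ be the density of $Y$, and take $\tilde h$ from Lemma 3. Let $w$ be the conditional expectation of $\tilde h$ given $Z$ under the reference law. The norm bound tensorizes to give $w=N_ru$ with $\|u\|_2\le\|N_r\tilde h\|_2=1$.

The measure with density $\tilde h(y)$ on $\mathcal X^n\times\mathcal Y^n$ is mapped by $g$ to the measure with density $w$. The log-sum inequality and Lemmas 2 and 3 therefore give
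$$\begin{aligned}D(Z)&\le D(X)+I(X;Y)+\mathbb E\log(h/\tilde h)(Y)+\mathbb E\log w(Z)\\&\le D(X)+I(X;Y)+\tfrac12D_{\theta_0}(Y)+\tfrac12D_{\theta_0}(Z).\end{aligned}$$
For an admissible sequence, Lemma 1 gives
$$D_{\theta_0}(Z)\le D_{\theta_0}(X)+D_{\theta_0}(Y)+I(X;Y)=o(n).$$
Also $D(X)\le n(\log|\mathcal X|-C_2)+o(n)$. This proves the bound for $k=2$, and $k=3$ is symmetric. ∎

**Remark 3.** Suppose a receiver can recover $Z$ from the output $B'$ of a memoryless CQ channel with input $Z$. Fano's inequality and (1) give $H(g(U_2,U_3)|B')\le\Delta$. For the sums in Theorem 2(b), this reads
$$C_k\le H(U_k)-H(U_2+U_3|B'),\qquad k=2,3.$$
These are the constraints that arise when nested coset codes are used to decode a sum [1], [5]. Under the hypotheses of the theorem, no other codes can relax them.

## VI. Step III: Capacity Results

### A. The 3-CQBC

Consider the channel with input $(x_1,x_2,x_3)$ and output
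$$\rho_{x_1,g(x_2,x_3)}\otimes\beta_2(x_2)\otimes\beta_3(x_3),\tag{11}$$
whose factors go to Rxs 1, 2 and 3. The states $\rho_{x_1,z}$ on $B_1$ are arbitrary, and $x_1$ is subject to a feasible average cost constraint $\tau$. Both cases of Example 1 in [1] have this form, with $g$ equal to binary addition.

The Tx maps three independent uniform messages to an input sequence in any manner, and the average error probability must vanish. Let $R_1^*$ be the largest $R_1$ for which $(R_1,C_2,C_3)$ is achievable. Let $C_{\mathrm{DP}}$ be the cost-constrained capacity of the point-to-point channel $\rho_{x_1,z}$ when $z$ is IID with the law of $g(U_2,U_3)$ and is known noncausally to the Tx.

**Theorem 3.** (a) Let $g$ be non-additive. There is $\theta_0<1$, depending only on $g$, such that for $\theta_0$-clean links
$$R_1^*=C_{\mathrm{DP}}$$
for every $\rho$ and every cost constraint. IID codebooks for Rxs 2 and 3, with precoding for Rx 1, attain this rate.

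(b) If $g$ is additive and the links are noisy, there are commuting states $\rho_{x_1,z}$ and a Hamming cost for which coset codes achieve $R_1>C_{\mathrm{DP}}$ while serving Rxs 2 and 3 at capacity.

*Proof.* Part (b) is proved in Appendix D. We prove (a).

**Achievability:** Write $Z_0=g(U_2,U_3)$. A non-additive $g$ is connected, so
$$I(U_k;Z_0)<\log|\mathcal X_k|,\qquad H(Z_0)<\log|\mathcal X||\mathcal Y|.$$
Applying Definition 1 to point masses gives $C_k\ge\theta_0\log|\mathcal X_k|$. Thus, for $\theta_0$ close to one and $R_k$ just below $C_k$, we have $R_k>I(U_k;Z_0)$ and $R_2+R_3>H(Z_0)$.

Under these conditions, multiple-access resolvability [19] shows that independent IID codebooks make $Z$ asymptotically IID in total variation. The codebooks are also reliable on their links. The Tx knows $Z$ and serves Rx 1 with a code approaching $C_{\mathrm{DP}}$.

**Every code is admissible:** Take codes achieving $(R_1,C_2,C_3)$, with messages $M_1,M_2,M_3$. Fano's inequality gives
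$$nC_2-o(n)\le I(M_2;B_2^n)\le I(X;B_2^n)\le nC_2.$$
Hence $I(X;B_2^n|M_2)=o(n)$.

Consider $\ell$ copies of $B_2^n$ that are independent given $X$. By subadditivity, their information about $X$ given $M_2$ is at most $\ell I(X;B_2^n|M_2)$. The states of a clean link are distinct, so these copies leave entropy at most $n\eta_\ell$ in $X$, where $\eta_\ell\to0$. It follows that $H(X|M_2)=o(n)$, and likewise $H(Y|M_3)=o(n)$.

Thus $(X,Y)$ is admissible and $I(M_1;X,Y)=o(n)$. Theorem 1 gives $D(Z|M_1)=o(n)$.

**Reduction to IID interference:** Marton's inequality [20] says that a length-$n$ law at relative entropy $\delta$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{n\delta/2}$. Apply it conditionally on $M_1$. We obtain an IID vector $\tilde Z$, independent of $M_1$, that differs from $Z$ on a random set $J$ with $\mathbb E|J|=o(n)$. In particular $H(J)=o(n)$.

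Let $\tilde B_1^n$ be the output for $(X_1^n,\tilde Z)$. Given $J$, with or without $M_1$, the systems $B_1^n$ and $\tilde B_1^n$ have the same marginal outside $J$. Their entropies then differ by at most $2|J|\log\dim B_1$. Removing the conditioning on $J$ changes each entropy by at most $H(J)$. Therefore
$$I(M_1;\tilde B_1^n)\ge I(M_1;B_1^n)-o(n)\ge nR_1-o(n).$$

The conditional law of $X_1^n$ given $(M_1,\tilde Z)$ is a precoder for the point-to-point channel, and it has the same expected cost. The CQ coding theorem, applied to blocks of length $n$, gives $R_1\le C_{\mathrm{DP}}$. ∎

### B. Separate Transmitters

Now let each input be chosen by its own Tx, with the same direct links.

**Theorem 4.** (a) Let $\sigma$ be non-additive, and let the links be $\theta_0$-clean with $\theta_0$ from Theorem 1. Let Rx 1 receive $\mathcal N_{x_1}(\sigma_{x_2x_3})$ for arbitrary quantum channels $\mathcal N_{x_1}$. The largest $R_1$ compatible with $(C_2,C_3)$ is the capacity $\chi$ of $x_1\mapsto\mathcal N_{x_1}(\bar\sigma)$.

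(b) Let $g$ be a Latin square on $\mathbb Z_q$ with largest abelian quotient $A$. Let Rx 1 receive $x_1+g(x_2,x_3)\bmod q$, where $x_1\in\mathbb Z_q$. There is $\varepsilon_0>0$, depending only on $g$, such that for erasure links with $\varepsilon_2,\varepsilon_3\le\varepsilon_0$ the sum capacity is
$$(2-\varepsilon_2-\varepsilon_3)\log q+\min(\varepsilon_2,\varepsilon_3)\log|A|.$$

*Proof.* (a) IID codebooks attain $\chi$ by treating interference as noise. For the converse, put $\zeta_{x_1}=\mathcal N_{x_1}(\bar\sigma)$. Let $\zeta$ be the capacity-achieving output state, so that $D(\zeta_{x_1}\|\zeta)\le\chi$ for all $x_1$.

The information $I(X_1^n;B_1^n)$ is at most the expected relative entropy of the output from $\zeta^{\otimes n}$. Adding and subtracting $\log\bigotimes_t\zeta_{X_{1t}}$ and using data processing gives
$$I(X_1^n;B_1^n)\le D(\omega\|\bar\sigma^{\otimes n})+\sum_t\mathbb E\operatorname{tr}\big[\mathcal N_{X_{1t}}(\omega_t)(\log\zeta_{X_{1t}}-\log\zeta)\big].$$
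Here $\omega_t$ is the $t$th marginal of $\omega$. The first term is $o(n)$ by Theorem 1. Superadditivity and Pinsker's inequality then give $\sum_t\|\omega_t-\bar\sigma\|_1=o(n)$. So the sum is at most $n\chi+o(n)$.

(b) Take $\varepsilon_0=1-\theta_0$ from Theorem 2(a). By symmetry assume $\varepsilon_2\le\varepsilon_3$. Fano's inequality gives, up to $o(n)$,
$$nR_1\le D(Z),\qquad nR_2\le nC_2-D_{1-\varepsilon_2}(X),\qquad nR_3\le nC_3-D_{1-\varepsilon_3}(Y).$$
Revealing $\alpha_2(X_t)$ at each erased coordinate shows that
$$D_{\theta_0}(X;\alpha_2)\le D_{1-\varepsilon_2}(X;\alpha_2)\le D_{1-\varepsilon_2}(X)+n\varepsilon_2\log|A|.$$
Add the three rate bounds and apply (8) with $I(X;Y)=0$. This proves the converse.

For achievability, the codes of Appendix B confine $Z$ to a set of size $q^n|A|^{-n\varepsilon_2+o(n)}$. A uniform random codebook for user 1 is then reliable at every rate below $\varepsilon_2\log|A|$, by the union bound. ∎

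**Remark 4.** Two problems remain open. One is the exact gain for a general additive interference. The other is the best threshold $\theta_0$ for a given interference.

## Appendix A: Proof of Lemma 1

(a) For erasures, the defining inequality holds with equality. For the second claim, map all measurement outcomes outside $S$ to one letter of $S$. By data processing, it suffices to treat channels $W$ on $S$ that are close to the identity.

Write $P=u_S+sv$ with $s\ge0$ and $v$ a unit vector. The function $\psi(a)=(a\log a-a+1)/(a-1)^2$ extends to a continuous positive function on $[0,\infty)$, and
$$D(PW\|u_SW)=s^2\sum_z\frac{(vW)(z)^2}{(u_SW)(z)}\,\psi\!\left(\frac{(PW)(z)}{(u_SW)(z)}\right).$$
The sum is continuous in $(s,v,W)$, and $(s,v)$ ranges over a compact set. The sum is positive when $W$ is the identity. Hence $D(PW\|u_SW)/D(P\|u_S)\to1$ uniformly as $W$ approaches the identity.

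(b) Keep $\phi(X)$ revealed, and replace the erased observations of $X$ by the measured link outputs one coordinate at a time. Condition on the other coordinates' observations and on $\phi(X_t)$. Definition 1, applied to the fibre, shows that no replacement lowers the relative entropy. Undoing the measurement cannot lower it either. Thus
$$D_\theta(X;\phi)\le D(\phi(X),B_2^n),\tag{12}$$
where the right side is quantum relative entropy from the reference state.

Since the uniform input attains capacity, every $\beta_2(x)$ is at relative entropy $C_2$ from the average state. Therefore
$$D(B_2^n)=nC_2-I(X;B_2^n)=o(n).$$
By (12), $D_\theta(X)=o(n)$, so the average law of $X_t$ tends to uniform. Consequently $H(B_2^n)=nH(B_2)+o(n)$, with $H(B_2)$ evaluated at the uniform input, and
$$D(\phi(X),B_2^n)=nH(\phi(U_2),B_2)-H(\phi(X),B_2^n)+o(n).$$
Now use $H(\phi(X),B_2^n)\ge H(B_2^n)$. ∎

## Appendix B: Proof of Proposition 1

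We use two standard facts about universal hashing [22]. An IID source $V$ with quantum side information $B$ can be recovered from $B^n$ and a hash of rate above $H(V|B)$. A hash of rate below $H(V)$ is asymptotically uniform in total variation.

Let $t$ be the claimed bound. We may assume $t>0$, and we fix a small $\xi>0$. First let $A$ be a vector space. Choose a uniformly random linear hash $\Lambda$ on $A^n$ of rate $t-\xi$. For each user $k$, hash the uniform vector $U_k^n$ in two parts.

- If $\alpha_k$ is nonconstant, extend $\Lambda$ by independent random rows to rate $e_k(\alpha_k)+\xi$, and apply it to $\alpha_k(U_k^n)$.
- Apply an independent random hash of rate $H(U_k|\alpha_k(U_k),B_k)+\xi$ to $U_k^n$.

Given both hash values, Rx $k$ recovers $\alpha_k(U_k^n)$. By gentle measurement, it can then recover $U_k^n$. The total hash rate is at most $\log|\mathcal X_k|-C_k+2\xi$. So, with probability tending to one, the bin containing $U_k^n$ is a reliable codebook of rate at least $C_k-3\xi$.

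On the product of the two bins, $\Lambda(\alpha_2(X)+\alpha_3(Y))$ has a constant value, which can be measured on $B^n$. Note that $H(\alpha_2(U_2)+\alpha_3(U_3))\ge t$. Hence, for typical bins, this value has probability at most $e^{-n(t-2\xi)}$ under $\bar\sigma^{\otimes n}$. Data processing gives $D(\omega\|\bar\sigma^{\otimes n})\ge n(t-2\xi)$. Let $\xi\to0$ slowly.

In the erasure case, use a uniformly random matrix over $\mathbb Z_{|A|}$ acting on $A^n$. User $k$ takes its first $\lceil(\varepsilon_k+\xi)n\rceil$ rows, and $\Lambda$ consists of the first $\lfloor(\min_k\varepsilon_k-\xi)n\rfloor$ rows.

With high probability, modulo every prime dividing $|A|$, the erased columns of each user's matrix are independent, and so are the rows of $\Lambda$. The first property makes the erased part of $\alpha_k(U_k^n)$ recoverable. The second makes $\Lambda$ onto. The rest of the argument applies with $O(\xi)$ in place of the multiples of $\xi$. ∎

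## Appendix C: Proof of Proposition 2

Call $((x,y),(x',y'))$ an *edge* if $\sigma_{xy}\sigma_{x'y'}\ne0$. The reverse of an edge is an edge. Take the free abelian group on $\mathcal X\sqcup\mathcal Y$ modulo the relations $x+y=x'+y'$ given by edges.

Fix $x_0,y_0$, and consider the subgroup generated by all $x-x_0$ and $y-y_0$. If it were nontrivial, it would have a quotient $\mathbb F_p$, and $\sigma$ would be additive. So it is trivial.

Also, the graph on $\mathcal X$ obtained by projecting the edges is connected. Otherwise the indicator of a component would be a readable sum over $\mathbb F_2$. Fix a spanning tree of this graph, and for each tree edge fix an edge that projects to it.

Given $a,a'$, triviality of the subgroup provides a list of edges $((x_i,y_i),(x'_i,y'_i))$, $1\le i\le m$, such that in the free group
$$\sum_i(x'_i-x_i)=a'-a,\qquad\sum_i(y'_i-y_i)=0.\tag{13}$$
Call the $\mathcal X$-entry of a tuple its *head* and the other entries its *registers*. We use two kinds of registers.

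- By the second identity in (13), the arrows $y_i\to y'_i$ split into closed walks. Give each walk one register, initially holding its starting letter.
- Give each tree edge $((x,y),(x',y'))$ a counter of $2(m+1)$ registers. When its net number of forward crossings is $c$, its first $m+1+c$ registers hold $y'$ and the others hold $y$. A crossing in either direction is then a single move, as long as $|c|$ stays at most $m+1$.

Start with the head at $a$ and all counters at zero. Process the listed edges one closed walk after another. For edge $i$, move the head along the tree to $x_i$, and then apply that edge to the register of its walk. After the last edge, move the head along the tree to $a'$. Each tree edge is crossed at most $m+1$ times, so all these moves are available.

Every walk register has now returned to its initial letter. The total displacement of the head is $a'-a$, and by (13) the listed edges account for all of it. The net tree crossings therefore form a circulation. A circulation on a tree is zero, so every counter has also returned to its initial state.

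Finally, let $y^*$ be the concatenation of the initial registers constructed for all pairs $(a,a')$. ∎

## Appendix D: Proof of Theorem 3(b)

Let $s(z)\in\mathbb F_p$ be the value of a nonconstant readable sum. Following the example in [1], let Rx 1 observe
$$B_1=x_1+s(z)+N_1\in\mathbb F_p,$$
with cost $1\{x_1\ne0\}$ and budget $\tau$. The noise $N_1$ has a law $\nu_0$ that gives mass $1-\delta$ to zero and is uniform elsewhere. Let $X^*$ have the same form with $\tau$ in place of $\delta$, and let $\nu_1$ be the law of $X^*+N_1$. Choose $\tau,\delta\in(0,1-1/p)$ so small that $H(\nu_1)$ is below the positive bound of Proposition 1.

Use the codes of Appendix B for Rxs 2 and 3, and an IID codebook with the law of $X^*$ for Rx 1. The value $\Lambda s(Z)$ is a known constant. Rx 1 therefore obtains $\Lambda(X_1^n+N_1^n)$ and recovers $X_1^n+N_1^n$. This achieves $C_1=H(\nu_1)-H(\nu_0)$.

It remains to show that $C_{\mathrm{DP}}<C_1$. By [21], $C_{\mathrm{DP}}$ is the maximum of
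$$I(V;B_1)-I(V;Z_0)=I(V;B_1|Z_0)-I(V;Z_0|B_1)$$
over finite $V$ and maps $x_1(v,z)$ meeting the cost constraint, where $Z_0=g(U_2,U_3)$.

The cost constraint gives $\mathbb E[-\log\nu_1(X_1+N_1)]\le H(\nu_1)$. Hence $I(V;B_1|Z_0)\le C_1$, with equality only if $X_1+N_1$ has law $\nu_1$ given every $z$. If $C_{\mathrm{DP}}=C_1$, then also $I(V;Z_0|B_1)=0$, so
$$P(v|z,b)=P(v|z)\,\frac{\nu_0(b-s(z)-x_1(v,z))}{\nu_1(b-s(z))}$$
does not depend on $z$.

Pick $z,z'$ with $s=s(z)\ne s'=s(z')$, and pick $v$ with $P(v|z)>0$. Put $a_i=\log(\nu_i(0)/\nu_i(1))$, so that $a_0>a_1>0$. Taking logarithms, we find $w,w'\in\mathbb F_p$ and a constant $c$ such that, for all $b$,
$$a_0\big(1\{b=w\}-1\{b=w'\}\big)=a_1\big(1\{b=s\}-1\{b=s'\}\big)+c.$$
Summing over $b$ gives $c=0$. Setting $b=s$ gives $a_1\in\{0,\pm a_0\}$, a contradiction. ∎
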